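# Discrete Flow Matching: High-Accuracy Guarantees with Nearly Linear Dimension Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Flow Matching (DFM) transports a distribution $\mu_0$ on $\mathbb Z_m^d$ to a target $\mu_1$ by learning the Markovian projection of a mixture of random walk bridges. For arbitrary couplings, Pham, Conforti, Ren and Durmus reach Kullback–Leibler (KL) error $\varepsilon^2$ to an early-stopped target in $\tilde O(D^2/\varepsilon^2)$ steps. Here $D=d$ for the uniform walk and $D=dm/2$ for the nearest-neighbor walk.

We give a sampler that reaches KL error $\varepsilon^2$ to $\mu_1$ itself with $O(D\log^2(mD/\varepsilon))$ expected network evaluations. It needs the rates at only $\tilde O(\sqrt D)$ times, and it amplifies the training loss by only a polylogarithmic factor. For the original sampler and grid, we reduce the step count to $\tilde O(m^2D^{5/4}/\varepsilon)$. For the uniform walk on a large vocabulary, we show that the original sampler has error $\Omega(\min\{1,d^2h\})$ at step size $h$, even with exact rates, and that every sampler needs $\Omega(d)$ evaluations.

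## 1 Introduction

Flow Matching [Lip23, AV23] joins coupled samples of $\mu_0$ and $\mu_1$ by a bridge and learns a Markov process with the same time marginals. On a finite space this process is a continuous-time Markov chain, and a network estimates its jump rates [Cam24, Gat24]. The freedom to choose the coupling is a main attraction of the method. It also puts DFM outside the theory of discrete diffusions, because the rates need not be ratios of marginal probabilities.

Pham, Conforti, Ren and Durmus [PCRD26] treat arbitrary couplings. They analyze the Discrete Markov Probabilistic Model (DMPM) scheme with step parameter $h$, stopped at time $1-\eta$. If an entropic loss plus a quadratic loss is at most $\tilde\varepsilon^2$, their Theorem 2 gives

$$\mathrm{KL}(\mu_{1-\eta}|\mathrm{Law}(\hat X_{1-\eta}))\lesssim m^2\eta^{-2}\tilde\varepsilon\big(\sqrt{|\mathcal M|}+\tilde\varepsilon\big)+D^2h\log(1/\eta)\log(m/\eta),\tag{1}$$

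where $\mathcal M$ is the set of jumps.

**Our contribution.** Our upper bounds hold for both walks and every coupling, and use only the entropic loss.

- With a different sampler and grid, we obtain $\mathrm{KL}(\mu_1|\mathrm{Law}(\hat X_1))\lesssim n^2\tilde\varepsilon^2+nD2^{-n}$ from $O(n^2D)$ evaluations (Theorem 1). This removes early stopping, the polynomial dependence on $1/\varepsilon$, and a factor $D$.
- For the sampler and grid of [PCRD26], we prove the bound $m^2\tilde\varepsilon^2+\tilde O(m^4D^{5/2}h^2)$ (Theorem 2). Querying the network again after each jump gives $\tilde O(\tilde\varepsilon^2+D^2h^2)$ on the same grid (Proposition 1).
- For the uniform walk and large $m$, the term $d^2h$ in (1) is attained (Theorem 3), so the sampler has to be modified. In that regime the evaluation count of Theorem 1 is optimal up to logarithms (Theorem 4).

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a universal $C$. The notation $\tilde O$ hides logarithmic factors, and $|\cdot|$ denotes the Euclidean norm of a vector. We set

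$$\Phi(a|b)=a\log(a/b)-a+b,\qquad H^2(\nu,\nu')=\sum_x\big(\sqrt{\nu(x)}-\sqrt{\nu'(x)}\big)^2.$$

Throughout, $m\ge2$ and $C_0=30$.

## 2 Discrete Flow Matching

### 2.1 The interpolant and its Markovian projection

**Reference walks.** The reference process adds each increment $\sigma\in\mathcal M=\bigcup_{i\le d}\mathcal M_i$ at rate $\lambda$.

- For the nearest-neighbor random walk (NNRW), $\mathcal M_i=\{e_i,-e_i\}$ and $\lambda=1/2$. The two increments are counted separately when $m=2$.
- For the uniform random walk (URW), $\mathcal M_i=\{e_i,2e_i,\dots,(m-1)e_i\}$ and $\lambda=1/m$.

In both cases $\mathcal M_i=-\mathcal M_i$ and $\lambda|\mathcal M_i|\le1$. Put $\kappa=\lambda m$ and $D=\kappa d$. Let $p_t$ be the law of the displacement after time $t$; it is a product measure.

**Interpolant.** Draw $Z=(X_0,X_1)$ from a coupling $\pi$ of $\mu_0$ and $\mu_1$, and let $(X_t)$ be the bridge of the walk between these points. Given $Z=z=(z_0,z_1)$, its marginals and jump rates are

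$$W_t(x|z)=\frac{p_t(x-z_0)\,p_{1-t}(z_1-x)}{p_1(z_1-z_0)},\qquad r_t^\sigma(x|z_1)=\lambda\frac{p_{1-t}(z_1-x-\sigma)}{p_{1-t}(z_1-x)}.$$

**Markovian projection.** Define the marginals, fluxes and projected rates by

$$\mu_t(x)=\sum_z\pi(z)W_t(x|z),\qquad F_t^\sigma(x)=\sum_z\pi(z)W_t(x|z)r_t^\sigma(x|z_1),\qquad q_t^\sigma=F_t^\sigma/\mu_t.$$

We have $\mu_t>0$ for $0<t<1$, and we set $q_0^\sigma=\lambda$ outside the support of $\mu_0$. The score of [PCRD26] is $q/\lambda$. By [PCRD26, Theorem 1],

$$\partial_t\mu_t(x)=\sum_\sigma\big[F_t^\sigma(x-\sigma)-F_t^\sigma(x)\big],\tag{2}$$

so the chain with rates $q_t$ started from $\mu_0$ has marginals $\mu_t$. We write $f_t(x)=(\sqrt{q_t^\sigma(x)})_{\sigma\in\mathcal M}$.

### 2.2 Generative processes

**Training loss.** On a grid $0=t_0<\dots<t_K=1-\eta$, a network provides rates $\hat q^\sigma_{t_k}(x)\ge0$. One *evaluation* returns the vector $(\hat q^\sigma_{t_k}(x))_\sigma$ for one pair $(k,x)$. Let $\hat f_{t_k}(x)$ be its entrywise square root. The entropic loss of [PCRD26] is

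$$\mathcal L_{\rm e}=\sum_{k=0}^{K-1}(t_{k+1}-t_k)\sum_{x,\sigma}\mu_{t_k}(x)\,\Phi\big(q_{t_k}^\sigma(x)\,|\,\hat q_{t_k}^\sigma(x)\big).$$

All samplers start from $\mu_0$. Two of them use the Euclidean projection $\Pi_t$ onto the convex set

$$\Big\{g\in\mathbb R^{\mathcal M}:\ g^\sigma\ge\sqrt{\lambda(1-t)/(C_0m)}\ \text{ for all }\sigma,\quad |g|^2\le C_0D/(1-t)\Big\}.$$

This set contains every $f_t(x)$, by Lemma 1 below.

**DMPM sampler** [Pha25, PCRD26]. The grid is $t_k=1-(1+h)^{-k}$ with $h\in(0,1)$. On $[t_k,t_{k+1})$, the increment $\sigma$ is added at the constant rate $\hat q_{t_k}^\sigma(\hat X_{t_k})$.

**Refreshed sampler.** The grid is the same. On $[t_k,t_{k+1})$, the rates at the current state $x$ are the squared entries of $\Pi_{t_k}\hat f_{t_k}(x)$. This costs one evaluation per step and one per jump, hence $K+O(D\log(1/\eta))$ in expectation.

**Interpolated sampler.** Fix an integer $n\ge1+\log_2m$ and set

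$$\eta=2^{-n},\qquad R(s)=\frac1{30n}\min\Big\{s(1-s),\sqrt{s(1-s)/D}\Big\}.$$

Divide $[\eta,1-\eta]$ into cells with endpoints $s_0=\eta$ and $s_{j+1}=\min\{s_j+R(s_j)/100,\,1-\eta\}$. In each cell place the $n$ Chebyshev nodes, the affine images of $\cos\frac{(2l-1)\pi}{2n}$ for $1\le l\le n$. The grid consists of $0$, all the nodes, and $1-\eta$.

For $t$ in a cell, let $\mathcal P_t[y]$ be the value at $t$ of the polynomial of degree less than $n$ that interpolates data $y$ at the nodes of that cell. On $[\eta,1-\eta]$ the sampler has rates $g_t^\sigma(x)^2$, where

$$g_t(x)=\Pi_t\,\mathcal P_t[\hat f(x)].$$

On the two end intervals it follows the reference walk, which needs no evaluation.

This chain is simulated exactly by thinning [LS79]. Draw a Poisson process of intensity $C_0D/(1-t)$ on $[\eta,1-\eta]$. At each of its points $t$, compute $g_t$ at the current state with $n$ evaluations. Then add $\sigma$ with probability $(1-t)(g_t^\sigma)^2/(C_0D)$, and stay put with the remaining probability.

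## 3 Main Results

### 3.1 Convergence guarantees

**Assumption M.** On the grid of the sampler under consideration, $\mathcal L_{\rm e}\le\tilde\varepsilon^2$.

**Theorem 1.** *Consider NNRW or URW and any coupling. Under M, the interpolated sampler satisfies, for every $t\in[0,1]$,*

$$\mathrm{KL}(\mu_t|\mathrm{Law}(\hat X_t))\lesssim n^2\tilde\varepsilon^2+nD2^{-n}.$$

*Its grid has $K\lesssim n^2(\sqrt D+n)$ points. Its number of evaluations is $n$ times a Poisson variable of mean at most $C_0nD$.*

Taking $n=\lceil3\log_2(mD/\varepsilon)\rceil$ and applying Pinsker's inequality gives the following.

**Corollary 1.** *Let $\varepsilon\in(0,1)$ and $\tilde\varepsilon\le\varepsilon/n$. With $O(D\log^2(mD/\varepsilon))$ expected evaluations,*

$$\mathrm{KL}(\mu_1|\mathrm{Law}(\hat X_1))\lesssim\varepsilon^2,\qquad\|\mu_1-\mathrm{Law}(\hat X_1)\|_{\rm TV}\lesssim\varepsilon.$$

For comparison, the total variation guarantee of [PCRD26] for URW takes $\tilde\varepsilon$ of order $\varepsilon^4/(dm)^{5/2}$.

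The next two results use the grid of [PCRD26], so they apply to any network that satisfies the assumption of that paper. Put $\ell=\log(m/(h\eta))$.

**Theorem 2.** *There is a universal $c>0$ such that the following holds for NNRW and URW and any coupling. Under M, if $h\le c/(m^2D)$, the DMPM sampler satisfies*

$$\mathrm{KL}(\mu_{1-\eta}|\mathrm{Law}(\hat X_{1-\eta}))\lesssim m^2\tilde\varepsilon^2+m^4D^{5/2}h^2\ell^3.$$

**Proposition 1.** *Under M, for both walks and any coupling, the refreshed sampler satisfies*

$$\mathrm{KL}(\mu_{1-\eta}|\mathrm{Law}(\hat X_{1-\eta}))\lesssim\ell\,\tilde\varepsilon^2+D^2h^2\ell^2.$$

**Remark 1.** Since $K=\log(1/\eta)/\log(1+h)$, a discretization error of $\varepsilon^2$ takes $\tilde O(m^2D^{5/4}/\varepsilon)$ DMPM steps or $\tilde O(D/\varepsilon)$ refreshed steps. For a fixed vocabulary, the complexity of the unchanged sampler thus drops from $\tilde O(d^2/\varepsilon^2)$ to $\tilde O(d^{5/4}/\varepsilon)$. Lemma 1(c) gives $\|\mu_{1-\eta}-\mu_1\|_{\rm TV}\le C_0D\eta$, so the same counts hold for total variation to $\mu_1$.

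### 3.2 Lower bounds

**Theorem 3.** *There are universal $c,C>0$ with the following property. Consider URW with $d\ge2$, $h\le c$, $\eta\le1/2$ and even $m\ge C/h$. For some coupling, the DMPM sampler with exact rates $\hat q=q$ satisfies*

$$\mathrm{KL}(\mu_{1-\eta}|\mathrm{Law}(\hat X_{1-\eta}))\gtrsim\min\{1,d^2h\}.$$

In particular, the power of $m$ in the discretization term of Theorem 2 cannot be replaced by a power of $\log m$.

**Theorem 4.** *Consider URW with $m>16d$, $\mu_0=\delta_0$ and any grid ending at $1-\eta$. Take any randomized algorithm that learns about the coupling only through at most $d/4$ adaptive evaluations. There are a coupling and rates satisfying M with $\tilde\varepsilon^2\lesssim d^3m^{-1}\log^2(m/\eta)$ for which the output law is at total variation distance at least $1/2$ from $\mu_1$.*

For $m\ge d^4$ and large $d$, this loss is small enough for Corollary 1 at constant accuracy. The evaluation count of that corollary is then optimal up to logarithms.

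### 3.3 Methodology: a sketch of proof

Call $\nu_t=\sum_zw(z)W_t(\cdot|z)$ a *bridge mixture* if the weights $w\ge0$ do not depend on $t$ and are not all zero. Its *mass* is $\sum_zw(z)$. The marginals $\mu_t$ form a bridge mixture of mass one. Our starting point is that the fluxes are bridge mixtures too. Part (a) below is essentially [PCRD26, Lemma 1].

**Lemma 1 (Rates and fluxes).** *Let $t\in(0,1)$ and $i\le d$.*

*(a) We have $q_t^\sigma\ge\lambda(1-t)/(C_0m)$ and $\sum_{\sigma\in\mathcal M_i}q_t^\sigma\le C_0\kappa/(1-t)$. These bounds also hold for $r_t^\sigma$, and at $t=0$.*

*(b) We have $\sum_{\sigma\in\mathcal M_i}F_t^\sigma(x-\sigma)\le C_0\kappa\,\mu_t(x)/t$.*

*(c) Each $F^\sigma$ is a bridge mixture, and the masses $J_\sigma$ satisfy $\sum_{\sigma\in\mathcal M_i}J_\sigma\le C_0\kappa$. Consequently $\mathbb P(X_t^i\ne X_1^i)\le C_0\kappa(1-t)$.*

*(d) Every bridge mixture satisfies $-C_0D/(1-t)\le\partial_t\log\nu_t\le C_0D/t$.*

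Each rate is therefore a quotient of two bridge mixtures. These are entire functions of time. At typical states they vary on the time scale $D^{-1/2}$, much longer than the worst-case scale $D^{-1}$ in (d).

**Lemma 2 (Regularity in time).** *Let $\nu$ be a bridge mixture of mass one.*

*(a) For $0\le s<t<1$, we have $H^2(\nu_s,\nu_t)\le C_0D(t-s)^2\big(\frac1t+\frac1{1-s}\big)$.*

*(b) Let $s\in(0,1)$ and $R=R(s)$. There is a set $\mathsf B$ with $\nu_t(\mathsf B)\le2\cdot4^{-n}$ for all real $|t-s|\le R$, such that*

$$|\nu_\zeta(x)/\nu_s(x)-1|\le1/2\qquad\text{for all }x\notin\mathsf B\text{ and all complex }|\zeta-s|\le R/17.$$

By (b), interpolating $f_t(x)$ is exponentially accurate at typical states. At those states the marginals within a cell are also comparable, so the loss at the nodes controls the error between them. The projection $\Pi_t$ handles all other states. This gives Theorem 1.

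DMPM freezes the state as well as the time, so Theorem 2 also needs regularity in space.

**Lemma 3 (Regularity in space).** *For $s\in(0,1)$,*

$$\mathcal E_s:=\lambda\sum_{y,\sigma}\mu_s(y)\,|f_s(y+\sigma)-f_s(y)|^2\lesssim\frac{mD^{3/2}}{(1-s)\sqrt s}\log\frac m{1-s}.$$

For fixed $m$, bounding each term separately would give order $d^2$. A summation by parts exposes a sum of $d$ conditionally independent centered variables and saves a factor $\sqrt d$. To gain the second power of $h$, we compare DMPM with a non-Markov process whose frozen rates are rescaled so that its marginals are exactly $\mu_t$.

## 4 Related works

**Discrete diffusion models.** For uniform diffusion, $\tau$-leaping reaches KL error $\varepsilon^2$ in $\tilde O(d/\varepsilon^2)$ steps [DHW26a]. Other samplers adapt to the dual total correlation [DHW26b, CW26] or use Gibbs correctors [LSL26]. These results concern time reversals of a noising process and do not cover general couplings. Theorem 3 shows that a rate linear in $d$ and polylogarithmic in $m$ fails for DMPM with general couplings. A sampler that freezes only the time argument, as in Proposition 1, was studied for diffusions in [ZCG24].

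**Discrete Flow Matching.** The closest work is [PCRD26], whose setting we use. Wan et al. [Wan26] analyze $\tau$-leaping, Euler and corrected samplers. Exact simulation by uniformization was used for diffusions in [CY24] and for flows in [Wan25], and our nearly linear evaluation count comes from the same mechanism. Those analyses control the estimation error over a continuum of times. Theorem 1 requires it at only $\tilde O(\sqrt D)$ prescribed times.

**Borrowed techniques.** Polynomial approximation of the score in time appears for Gaussian diffusions in [GCS26]. Wang and Zhang [WZ26] extend Gaussian scores analytically at typical points, over windows of width about $d^{-1/2}$, and project the fitted values. Lemma 2(b) is a counterpart for jump bridges with arbitrary couplings. The rescaling in the proof of Theorem 2 follows the calibration idea of [Gyö86, GH12]. Theorem 4 adapts the code construction that Chen, Cong and Li [CCL25] gave for masked diffusion.

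| Result | Sampler | Target | Grid size | Evaluations | Approximation term |
|---|---|---|---|---|---|
| [PCRD26] | DMPM | $\mu_{1-\eta}$ | $D^2/\varepsilon^2$ | $D^2/\varepsilon^2$ | first term of (1) |
| Theorem 2 | DMPM | $\mu_{1-\eta}$ | $m^2D^{5/4}/\varepsilon$ | $m^2D^{5/4}/\varepsilon$ | $m^2\tilde\varepsilon^2$ |
| Proposition 1 | refreshed | $\mu_{1-\eta}$ | $D/\varepsilon$ | $D/\varepsilon$ | $\tilde\varepsilon^2$ |
| **Theorem 1** | interpolated | $\mu_1$ | $\sqrt D$ | $D$ | $\tilde\varepsilon^2$ |

**Table 1.** Cost of a discretization error $\varepsilon^2$ in KL divergence, with logarithmic factors omitted.

## 5 Conclusion and Limitations

For every coupling, DFM can be sampled to high accuracy with $\tilde O(D)$ evaluations, assuming only a small entropic loss on $\tilde O(\sqrt D)$ times. These evaluations are made along the trajectory, so $\sqrt D$ is a count of training times and not of parallel rounds. Our lower bounds concern URW with a large vocabulary. We do not know whether the exponent $5/4$ is optimal for DMPM at fixed $m$, or whether the factor $m$ in $D$ is necessary for NNRW.

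## A Standard Facts

**Change of measure.** Let $Y$ and $\hat Y$ have the same initial law. Suppose they add $\sigma$ with bounded predictable intensities $a_t^\sigma$ and $\hat a_t^\sigma$, which are functionals of the path. Girsanov's theorem for point processes [Bré81, Chapter VI] and data processing give

$$\mathrm{KL}(\mathrm{Law}(Y_T)|\mathrm{Law}(\hat Y_T))\le\mathbb E\int_0^T\sum_\sigma\Phi\big(a_t^\sigma(Y)\,|\,\hat a_t^\sigma(Y)\big)\,dt.\tag{3}$$

**Scalar inequalities.** For $a,b,b'>0$ and $M\ge1$,

$$(\sqrt a-\sqrt b)^2\le\Phi(a|b)\lesssim\big(1+\log_+(a/b)\big)(\sqrt a-\sqrt b)^2,\tag{4}$$

$$\Phi(a|b')\lesssim\Phi(a|b)+M\,\Phi(b|b')\qquad\text{if }a\le Mb.\tag{5}$$

The lower bound in (4) follows from $\log u\ge1-1/u$ with $u=\sqrt{a/b}$. For the upper bound, $\Phi(u|1)/(\sqrt u-1)^2$ extends continuously to $[0,\infty)$ and is asymptotic to $\log u$ at infinity.

For (5), put $y=\log(b/b')$. Then

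$$\Phi(a|b')=\Phi(a|b)+\Phi(b|b')+(a-b)y,\qquad\Phi(b|b')=b(y-1+e^{-y})\gtrsim b\min\{y^2,|y|\}.$$

If $|y|\ge1$, use $|a-b|\le Mb$. If $|y|<1$, convex duality gives $(a-b)y\le\Phi(a|b)+b(e^y-1-y)\le\Phi(a|b)+by^2$.

**Chebyshev interpolation.** Let $I=[s,s+|I|]$ be a cell. The $n$-point Gauss–Chebyshev rule is exact up to degree $2n-1$, and its weight $(1-x^2)^{-1/2}$ is at least one. Hence

$$\int_I|\mathcal P_t[y]|^2dt\le\frac{2|I|}n\sum_{l=1}^n|y_l|^2.\tag{6}$$

Suppose $\phi$ is holomorphic near the disc $|\zeta-s|\le5|I|$ and bounded by $A$ on it. Every point of the boundary circle is at distance at least $4|I|$ from $I$. Hermite's remainder formula [Tre13, Chapter 11] therefore gives

$$\sup_{t\in I}|\phi(t)-\mathcal P_t[\phi]|\le2A\,4^{-n}.\tag{7}$$

## B Technical Proofs

### B.1 Proof of Lemma 1

We first show that

$$\sum_{\sigma\in\mathcal M_i}\frac{p_t(x+\sigma)}{p_t(x)}\le\frac{C_0m}t\qquad(0<t\le2).\tag{8}$$

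Only coordinate $i$ matters. For URW, every one-coordinate probability is at least $(1-e^{-t})/m\ge t/(3m)$, and the numerators sum to at most one.

For NNRW, the probability of a point at cyclic distance $j\le m/2$ from zero is $e^{-t}\sum_{k\in\mathbb Z}I_{|j+km|}(t)$, where $I_l(t)=\sum_{a\ge0}\frac{(t/2)^{2a+l}}{a!(a+l)!}$. For $t\le2$, $I_l(t)$ lies between $1$ and $e$ times $(t/2)^l/l!$. So the sum over $k$ lies between $1$ and $2e^2$ times $(t/2)^j/j!$. A jump changes $j$ by at most one, so each of the two ratios is at most $2e^2m/t$. Since $4e^2<30$, (8) follows.

Part (a) for $r$ follows from (8), applied to each ratio and to its reciprocal. It passes to $q$ by averaging. Part (b) follows from (8) and the identity

$$W_t(x-\sigma|z)\,r_t^\sigma(x-\sigma|z_1)=\lambda\frac{p_t(x-z_0-\sigma)}{p_t(x-z_0)}\,W_t(x|z).$$

For (c), the definitions give

$$W_t(x|z)\,r_t^\sigma(x|z_1)=r_0^\sigma(z_0|z_1)\,W_t(x|z_0,z_1-\sigma).$$

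Thus $F^\sigma$ is a bridge mixture of mass $J_\sigma=\mathbb E\,r_0^\sigma(X_0|X_1)>0$, and (a) bounds these masses. The expected number of jumps of coordinate $i$ after time $t$ is $(1-t)\sum_{\sigma\in\mathcal M_i}J_\sigma$, which gives the last claim of (c).

Finally, the Kolmogorov equation gives

$$\partial_t\log W_t(x|z)=\lambda\sum_\sigma\frac{p_t(x-z_0-\sigma)}{p_t(x-z_0)}-\sum_\sigma r_t^\sigma(x|z_1).$$

So (d) holds for each $W_t(x|z)$, and hence for nonnegative combinations of them. ∎

### B.2 Proof of Lemma 2

The reference walk on $[0,1]$ makes a Poisson number $N$ of jumps $\sigma_1,\dots,\sigma_N$ at independent uniform times $U_1,\dots,U_N$. Conditioning on the endpoint affects only $N$ and the increments. Hence $\nu_t$ is the law of

$$V_t=V_0+\sum_{l\le N}\sigma_l\mathbf 1\{U_l\le t\},$$

where the $U_l$ are i.i.d. uniform and independent of $(V_0,N,\sigma_1,\dots,\sigma_N)$.

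Given the endpoints $z$,

$$\mathbb E[\theta^N|z]=e^{\lambda|\mathcal M|(\theta-1)}\,p_\theta(z_1-z_0)/p_1(z_1-z_0).$$

By (8), the logarithmic derivative in $\theta$ is at most $C_0D/\theta$ on $[1,2]$. Therefore

$$\mathbb EN\le C_0D,\qquad\mathbb E\theta^N\le\theta^{C_0D}\quad(1\le\theta\le2).\tag{9}$$

**Part (a).** Given $(V_0,N,\sigma_1,\dots,\sigma_N)$, the variable $V_t$ is a fixed function of $N$ independent Bernoulli$(t)$ variables. Convexity, data processing and subadditivity of $H^2$ give

$$H^2(\nu_s,\nu_t)\le\mathbb EN\,\big[(\sqrt t-\sqrt s)^2+(\sqrt{1-s}-\sqrt{1-t})^2\big].$$

With (9), this implies (a).

**Part (b).** Let $v=s(1-s)$ and $\xi_l=(\mathbf 1\{U_l\le s\}-s)/v$. Then $\mathbb E\xi_l=0$, $\mathbb E\xi_l^2=1/v$ and $|\xi_l|\le1/v$. For $w=\zeta-s$, set

$$\Lambda_\zeta=\prod_{l\le N}(1+w\xi_l).$$

For real $\zeta\in(0,1)$, this is the likelihood ratio of Bernoulli$(\zeta)$ to Bernoulli$(s)$ variables. Hence

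$$\nu_\zeta(x)/\nu_s(x)=\mathbb E[\Lambda_\zeta\,|\,V_s=x].\tag{10}$$

For $|w|<v$ we have $|\Lambda_\zeta|\le2^N$, which is integrable by (9). Both sides of (10) are then holomorphic on this disc, so (10) holds throughout it.

Now let $|w|\le R$ and $T=2\,\mathrm{Re}(w)\xi_1+|w|^2\xi_1^2$. Then $|1+w\xi_1|^2=1+T$ and $|T|\le3|w\xi_1|\le1/n$. Using $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E|1+w\xi_1|^{2n}\le\mathbb Ee^{nT}\le1+\frac{10n^2R^2}v\le1+\frac1{90D}.$$

By (9), $\mathbb E|\Lambda_\zeta|^{2n}\le e^{1/3}$. By (10) and Jensen's inequality, $\nu_\zeta/\nu_s$ has norm at most $2$ in $L^{2n}(\nu_s)$.

Expand $\nu_\zeta/\nu_s=1+\sum_{j\ge1}c_jw^j$. Cauchy's formula and Minkowski's inequality give $\|c_j\|_{L^{2n}(\nu_s)}\le2R^{-j}$. So the function $\sum_{j\ge1}|c_j|(R/17)^j$ has norm at most $1/8$. Let $\mathsf B$ be the set where it exceeds $1/2$.

The claimed pointwise bound holds outside $\mathsf B$. Markov's inequality gives $\nu_s(\mathsf B)\le4^{-2n}$. For real $|t-s|\le R$, Cauchy–Schwarz gives $\nu_t(\mathsf B)\le2\,\nu_s(\mathsf B)^{1/2}\le2\cdot4^{-n}$. ∎

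### B.3 Proof of Theorem 1

**Cost.** The Poisson process has mean at most $C_0D\log(1/\eta)\le C_0nD$. The function $R$ varies by a factor at most two on each cell. So the number of cells is at most

$$1+200\int_\eta^{1-\eta}\frac{ds}{R(s)}\lesssim n(n+\sqrt D),$$

and each cell has $n$ nodes.

**The interior interval.** We claim that

$$\int_\eta^{1-\eta}\sum_x\mu_t(x)\,|g_t(x)-f_t(x)|^2dt\lesssim n\tilde\varepsilon^2+D2^{-n}.\tag{11}$$

Fix a cell $I$ with left endpoint $s$ and nodes $u_1,\dots,u_n$. Note that $5|I|<R(s)/17$. Lemma 2(b) provides a set $\mathsf B$ for $\mu$ and a set $\mathsf B_\sigma$ for each $F^\sigma/J_\sigma$.

For every $x$ we have $|g_t-f_t|^2\le2C_0D/\eta$. So the states in $\mathsf B$ contribute $O(|I|D2^{-n})$ to (11).

For $x\notin\mathsf B$ we have

$$\mu_t(x)\le3\mu_{t'}(x)\qquad(t,t'\in I).\tag{12}$$

Since $\Pi_t$ is $1$-Lipschitz and fixes $f_t(x)$,

$$|g_t-f_t|^2\le2\,|\mathcal P_t[\hat f-f]|^2+2\sum_\sigma\big(\mathcal P_t[f^\sigma]-f_t^\sigma\big)^2.$$

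We bound the contribution of the states outside $\mathsf B$ in three parts.

*Approximation error.* By (12) and (6), the first term contributes at most a constant times

$$\frac{|I|}n\sum_l\sum_x\mu_{u_l}(x)\,|\hat f_{u_l}(x)-f_{u_l}(x)|^2.$$

The distance from a node to the next node, or to the right end of $I$, is $\gtrsim|I|/n^2$. So each node has weight $\gtrsim|I|/n^2$ in $\mathcal L_{\rm e}$. By (4), the sum over all cells is $O(n\tilde\varepsilon^2)$.

*Interpolation error for $x\notin\mathsf B\cup\mathsf B_\sigma$.* With principal square roots,

$$f_\zeta^\sigma(x)=f_s^\sigma(x)\,\frac{\sqrt{F_\zeta^\sigma(x)/F_s^\sigma(x)}}{\sqrt{\mu_\zeta(x)/\mu_s(x)}}$$

is a holomorphic extension of $f^\sigma(x)$ to $|\zeta-s|<R(s)/17$. It is bounded by $\sqrt3f_s^\sigma(x)$. By (7) and (12), these pairs $(x,\sigma)$ contribute $O(|I|16^{-n}\sum_\sigma J_\sigma)$.

*Interpolation error for $x\in\mathsf B_\sigma\setminus\mathsf B$.* Use $(\mathcal P_t[f^\sigma]-f_t^\sigma)^2\le2\mathcal P_t[f^\sigma]^2+2q_t^\sigma$. By (6), (12) and $\mu_tq_t^\sigma=F_t^\sigma$, these pairs contribute at most a constant times

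$$|I|\sum_\sigma\sup_{t\in I}F_t^\sigma(\mathsf B_\sigma)\le2\,|I|\,4^{-n}\sum_\sigma J_\sigma.$$

Since $\sum_\sigma J_\sigma\le C_0D$, summing over cells proves (11).

**Conclusion.** Apply (3) to the Markovian projection and the sampler, up to a time $T<1$. On $[\eta,1-\eta]$ we have $q_t^\sigma/(g_t^\sigma)^2\le(C_0m/\eta)^2$, whose logarithm is $O(n)$. By (4) and (11), this interval contributes $O(n^2\tilde\varepsilon^2+nD2^{-n})$.

On the two end intervals, Lemma 1(a,c) gives

$$\sum_{x,\sigma}\mu_t(x)\,\Phi(q_t^\sigma(x)|\lambda)\le C_0D\log\frac{C_0m}{1-t}+d,$$

which integrates to $O(nD\eta)$. This proves the bound for $T<1$, uniformly in $T$. Both marginals are continuous at $T=1$ and KL is lower semicontinuous, so the bound also holds at $T=1$. ∎

### B.4 Proof of Lemma 3

Put $\tau=1-s$ and fix $i$. Let $\rho_i(b|y)=\mathbb P(X_1^i=b\,|\,X_s=y)$. For $\sigma\in\mathcal M_i$, the bridge rate depends only on the $i$-th coordinates, so

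$$q_s^\sigma(y)=\sum_b\rho_i(b|y)\,r_s^\sigma(y^i|b).$$

For any two laws $\rho,\rho'$ on $\mathbb Z_m$, the reverse triangle inequality and Lemma 1(a) give

$$\sum_{\sigma\in\mathcal M_i}\Big(\sqrt{\textstyle\sum_b\rho(b)r_s^\sigma(y^i|b)}-\sqrt{\textstyle\sum_b\rho'(b)r_s^\sigma(y^i|b)}\Big)^2\le\frac{C_0\kappa}\tau H^2(\rho,\rho').\tag{13}$$

Consider the entries of $f_s$ indexed by $\mathcal M_i$. A jump in coordinate $i$ changes them by at most $2C_0\kappa/\tau$ in squared norm. For a jump in another coordinate, use (13) and $H^2\le\mathrm{KL}$. This yields

$$\mathcal E_s\le\frac{C_0\kappa}\tau\sum_i(2+\mathcal I_i),\qquad\mathcal I_i=\lambda\sum_{y,\sigma}\mu_s(y)\,\mathrm{KL}\big(\rho_i(\cdot|y)\,|\,\rho_i(\cdot|y+\sigma)\big).\tag{14}$$

Let $G(b,y)=-\log\rho_i(b|y)$, which is finite whenever $\mathbb P(X_1^i=b)>0$. Conditioning on $Z$ and shifting the summation variable,

$$\mathcal I_i=\lambda\sum_\sigma\mathbb E\big[G(X_1^i,X_s+\sigma)-G(X_1^i,X_s)\big]=\mathbb E\big[G(X_1^i,X_s)\,S\big],$$

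where

$$S=\sum_{j=1}^d\big(T_j-\lambda|\mathcal M_j|\big),\qquad T_j=\lambda\sum_{\sigma\in\mathcal M_j}\frac{W_s(X_s-\sigma|Z)}{W_s(X_s|Z)}.$$

Given $Z$, the $T_j$ are independent, because $W_s(\cdot|Z)$ is a product measure. They have conditional means $\lambda|\mathcal M_j|\le1$, and (8) gives $0\le T_j\le C_0^2\kappa m/(s\tau)$. Hence

$$\mathbb ES^2\le C_0^2\,mD/(s\tau).$$

Next, $\mathbb EG(X_1^i,X_s)^2=\mathbb E\sum_b(\rho_i\log^2\rho_i)(b|X_s)$. For $b=X_s^i$, use $u\log^2u\le1-u$. For the other $b$, use $u\log^2u\le(u+\delta)\log^2\delta$ with $\delta=\tau/(e^2m)$; this holds because $u\log^2u$ increases on $[0,e^{-2}]$. By Lemma 1(c),

$$\mathbb EG(X_1^i,X_s)^2\lesssim\big(\mathbb P(X_s^i\ne X_1^i)+\tau\big)\log^2(m/\tau)\lesssim\kappa\tau\log^2(m/\tau).$$

Cauchy–Schwarz and $\kappa\le m$ give $\mathcal I_i\lesssim m\sqrt{D/s}\,\log(m/\tau)$. Inserting this in (14) proves the lemma. ∎

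### B.5 Proofs of Proposition 1 and Theorem 2

For step $k$ write

$$s=t_k,\qquad\tau=1-s,\qquad\Delta=t_{k+1}-t_k=h(1-t_{k+1}),\qquad\omega=h^2/t_{k+1}.$$

Let $t\in[s,t_{k+1}]$. By Lemma 2(a), every bridge mixture of mass one satisfies $H^2(\nu_s,\nu_t)\lesssim D\omega$. We also have the identity

$$\sqrt{\mu_t}\,(f_t^\sigma-f_s^\sigma)=\sqrt{F_t^\sigma}-\sqrt{F_s^\sigma}+f_s^\sigma\,(\sqrt{\mu_s}-\sqrt{\mu_t}).$$

With Lemma 1(a,c), it follows that

$$\sum_x\mu_t(x)\,|f_t(x)-f_s(x)|^2\lesssim D^2\omega/\tau.\tag{15}$$

Since $t_{k+1}+\tau\ge1$ and $t_1\ge h/2$, comparison with integrals gives

$$\sum_k\frac\Delta{\tau\,t_{k+1}}\le\sum_k\frac\Delta\tau+\sum_k\frac\Delta{t_{k+1}}\le\log\frac1\eta+1+\log\frac2h\lesssim\ell.\tag{16}$$

We will also use

$$\mu_t\le2\mu_s+2(\sqrt{\mu_t}-\sqrt{\mu_s})^2.\tag{17}$$

**Proof of Proposition 1.** Let $g=\Pi_s\hat f_s$. Then $|g-f_s|^2\le\min\{|\hat f_s-f_s|^2,\,2C_0D/\tau\}$. By (15) and (17),

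$$\sum_x\mu_t\,|f_t-g|^2\lesssim\sum_x\mu_s\,|\hat f_s-f_s|^2+D^2\omega/\tau.$$

The ratios $q_t^\sigma/(g^\sigma)^2$ are at most $(C_0m/\eta)^2$. Now (3), (4) and (16) give the result. ∎

**Proof of Theorem 2.** Take $c$ small enough that $C_0Dh\le1/16$. By Lemma 1(d), every bridge mixture satisfies $\nu_u\le2\nu_t$ for $u\le t$ in the same step. If $s\ge1/2$, it also satisfies $\nu_t\le2\nu_u$.

*Step 1: a comparison process with exact marginals.* We construct a process $Y$ with $Y_0\sim\mu_0$ that adds $\sigma$ at rate $a_t^\sigma(Y_s,Y_t)$ during step $k$. For $k=0$, let $a_t^\sigma(x,y)=q_t^\sigma(y)$. For $k\ge1$, solve

$$\partial_t\gamma_t(x,y)=\sum_\sigma\big[(\gamma_ta_t^\sigma)(x,y-\sigma)-(\gamma_ta_t^\sigma)(x,y)\big],\qquad a_t^\sigma(x,y)=\frac{q_s^\sigma(x)\,F_t^\sigma(y)}{\sum_{x'}\gamma_t(x',y)\,q_s^\sigma(x')},$$

starting from $\gamma_s(x,y)=\mu_s(x)\mathbf 1\{x=y\}$.

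The denominators are initially positive, so a local solution exists. It is nonnegative, because it solves a forward Kolmogorov equation with nonnegative rates. By construction $\sum_x(\gamma_ta_t^\sigma)(x,y)=F_t^\sigma(y)$, so (2) gives $\sum_x\gamma_t(x,y)=\mu_t(y)$. The denominators thus stay above $\mu_t(y)\min q_s^\sigma$, and the solution extends to the whole step.

By induction on $k$, $\gamma_t$ is the law of $(Y_s,Y_t)$. Hence $Y$ has marginals $\mu_t$ and fluxes $F_t^\sigma$. For $k\ge1$,

$$a_t^\sigma(x,y)=q_s^\sigma(x)\,\frac{q_t^\sigma(y)}{b_t^\sigma(y)},\qquad b_t^\sigma(y)=\mathbb E[q_s^\sigma(Y_s)\,|\,Y_t=y].$$

*Step 2: the probability of having moved.* For $k\ge1$, let $\alpha(y)=\mathbb P(Y_s\ne y\,|\,Y_t=y)$. Counting the jumps into $y$ and using (2),

$$\mu_t(y)\alpha(y)\le\int_s^t\sum_\sigma F_u^\sigma(y-\sigma)\,du=\mu_t(y)-\mu_s(y)+\int_s^t\sum_\sigma F_u^\sigma(y)\,du.$$

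If $s\ge1/2$, apply Lemma 1(b) to the middle expression. If $s<1/2$, apply Lemma 1(a) to the last one. With $A=8C_0D\Delta\le1/2$, we obtain

$$\alpha\le A+(1-\mu_s/\mu_t)_+\,\mathbf 1\{s<1/2\}.$$

So the set $\{\alpha>2A\}$ is empty when $s\ge1/2$. Since $(1-u)_+\le2|1-\sqrt u|$, in all cases

$$\mathbb E\big[\alpha(Y_t)^2;\ \alpha(Y_t)>2A\big]\le16H^2(\mu_s,\mu_t)\lesssim D\omega.\tag{18}$$

We also have

$$q_t^\sigma\lesssim m^2b_t^\sigma\quad(k\ge1),\qquad a_t^\sigma(x,y)\lesssim m^2q_s^\sigma(x)\quad(k\ge0).\tag{19}$$

For $s<1/2$ this follows from Lemma 1(a). For $s\ge1/2$, it follows from $b_t^\sigma\ge(1-\alpha)q_s^\sigma\ge q_s^\sigma/2$ and $q_t^\sigma=F_t^\sigma/\mu_t\le4q_s^\sigma$. In particular,

$$\Delta\sum_\sigma a_t^\sigma\lesssim m^2Dh\lesssim1.\tag{20}$$

*Step 3: decomposition of the error.* By (3), (5), (19) and $Y_s\sim\mu_s$,

$$\mathrm{KL}(\mu_{1-\eta}|\mathrm{Law}(\hat X_{1-\eta}))\lesssim m^2\tilde\varepsilon^2+\int_0^{1-\eta}e_t\,dt,\qquad e_t=\mathbb E\sum_\sigma\Phi\big(a_t^\sigma(Y_s,Y_t)\,|\,q_s^\sigma(Y_s)\big).$$

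For $k=0$ we have $\mathbb P(Y_t\ne Y_0)\lesssim Dh$ and $h\le\omega$. By (4) and (15),

$$e_t\lesssim\ell\,\mathbb E|f_t(Y_t)-f_0(Y_0)|^2\lesssim\ell D^2\omega.\tag{21}$$

For $k\ge1$, homogeneity of $\Phi$ and conditioning on $Y_t$ give $e_t=\sum_{y,\sigma}\mu_t(y)\,\Phi(q_t^\sigma(y)|b_t^\sigma(y))$. By (4), (19) and (15),

$$e_t\lesssim\ell\Big[\frac{D^2\omega}\tau+\sum_{y,\sigma}\mu_t(y)\frac{(b_t^\sigma(y)-q_s^\sigma(y))^2}{q_s^\sigma(y)}\Big].\tag{22}$$

Cauchy–Schwarz gives

$$(b_t^\sigma(y)-q_s^\sigma(y))^2\le\alpha(y)\,\mathbb E\big[(q_s^\sigma(Y_s)-q_s^\sigma(y))^2\,|\,Y_t=y\big].$$

Let $Q=|f_s(Y_t)-f_s(Y_s)|^2$. Any two values of $q_s^\sigma$ have ratio at most $(C_0m/\tau)^2$. So the sum in (22) is at most a constant times $m^2\tau^{-2}\,\mathbb E[\alpha(Y_t)Q]$.

On the event $\{\alpha(Y_t)>2A\}$ we have $\tau>1/2$ and $\mathbb E[Q|Y_t]\lesssim D\,\alpha(Y_t)$. Splitting along this event and using (18),

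$$e_t\lesssim\ell\,m^2\Big[\frac{D^2\omega}\tau+\frac{D\Delta}{\tau^2}\,\mathbb EQ\Big].\tag{23}$$

*Step 4: the spatial increment.* Put $\Gamma_u=\sum_{y,\sigma}F_u^\sigma(y)\,|f_s(y+\sigma)-f_s(y)|^2$. Decompose $f_s(Y_t)-f_s(Y_s)$ into a martingale and its compensator. The martingale has second moment $\int_s^t\Gamma_u\,du$. By Cauchy–Schwarz and (20), the compensator has second moment at most a constant times the same integral. Thus $\mathbb EQ\lesssim\int_s^t\Gamma_u\,du$.

If $s\ge1/2$, Lemma 1(b) gives $F_u^\sigma(y)\lesssim\lambda m\,\mu_s(y+\sigma)$. Since $\mathcal M=-\mathcal M$, it follows that $\Gamma_u\lesssim m\mathcal E_s$.

If $s<1/2$, apply (17) to $F_u^\sigma=\mu_uq_u^\sigma$. Here $q_u^\sigma\lesssim\lambda m$, $\sum_\sigma q_u^\sigma\lesssim D$ and $|f_s|^2\lesssim D$. Hence $\Gamma_u\lesssim m\mathcal E_s+D^3\omega$.

Insert these bounds in (23), and use $\Delta\le h\tau$, $Dh\le1$ and Lemma 3:

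$$e_t\lesssim\ell\Big[\frac{m^2D^2\omega}\tau+m^3Dh^2\mathcal E_s\Big]\lesssim\frac{m^4D^{5/2}h^2\ell^2}{\tau\,t_{k+1}}.$$

The last step uses $\sqrt s\ge s\ge t_{k+1}/2$ for $k\ge1$. By (21), the final bound also holds for $k=0$. Integrating in time and applying (16) completes the proof. ∎

### B.6 Proof of Theorem 3

Assume first that $d$ is even and $d^2h\le c_*$, for a small universal constant $c_*$. Put $\beta=3d/m$ and $\delta=2d\beta$. For $C$ large, $\beta\le\delta\le1/4$.

**The coupling.** Split the coordinates into two blocks of size $d/2$. Let $\chi(x)\in\mathbb Z_2^2$ record the parities of the two block sums. It is a homomorphism because $m$ is even.

Call a block *free* if its initial value is uniform and its final value is obtained by running the reference walk for time one. Call it *pinned at $e$* if its initial and final values are equal and uniform among the words of parity $e$. With independent blocks, let

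- $\pi_1$ have block 1 free and block 2 pinned at $0$;
- $\pi_2$ have block 1 pinned at $0$ and block 2 free;
- $\pi_3$ have both blocks pinned at $1$.

Set $\pi=\frac{1-\delta}2(\pi_1+\pi_2)+\delta\pi_3$.

**The exact rates.** The coupling is invariant under translating both endpoints by an element of $\ker\chi$. So $\mu_t$, $F_t^\sigma$ and $q_t^\sigma$ are constant on each of the classes $00,10,01,11$. A rate in a class is the corresponding flux from that class divided by the mass of the class.

A free block follows the stationary reference walk. It jumps at total rate at most $d/2$ and changes parity at rate $d/4$. A pinned coordinate $i$ carries total flux $\lambda\sum_{\sigma\in\mathcal M_i}p_1(\sigma)/p_1(0)\le3/m$. So in each component the pinned coordinates carry flux at most $\beta$, and the probability that any of them ever moves is at most $\beta$. At all times we therefore have:

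1. The class $11$ has mass between $3\delta/4$ and $2\delta$. The total flux from its states is at most $\beta d/2+\beta\le\delta/2$. So its total jump rate is at most $1$.
2. Each other class has mass at least $(1-\delta)(1-\beta)/4\ge1/8$, and the total flux is at most $d$. So its total jump rate is at most $8d$.
3. The first parity changes at rate at least $d/32$ in the classes $00$ and $10$, since $\pi_1$ alone supplies flux $\frac18\cdot\frac d4$. The same holds for the second parity in $00$ and $01$.

**The sampler.** In a DMPM step of length $\Delta_k=t_{k+1}-t_k$, the two parities change independently given the starting state. A parity with frozen rate $a\le8d$ changes with probability $(1-e^{-2a\Delta_k})/2\in[a\Delta_k/2,\,a\Delta_k]$.

Let $w_k$ and $y_k$ be the probabilities that $\chi(\hat X_{t_k})$ lies in $\{00,11\}$ and equals $11$, respectively. Then $w_0\ge1/2$ and

$$w_{k+1}\ge(1-8d\Delta_k)\,w_k+(1-w_k)\,d\Delta_k/128.$$

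The right side increases in $w_k$ and has fixed point $1/1025$. So $w_k\ge1/1025$ for all $k$. Since $d^2\Delta_k\le1$,

$$y_{k+1}\ge(1-\Delta_k)\,y_k+(w_k-y_k)\Big(\frac{d\Delta_k}{64}\Big)^2\ge(1-2\Delta_k)\,y_k+c'd^2\Delta_k^2$$

for a universal $c'>0$. Moreover $\prod_k(1-2\Delta_k)\ge e^{-4}$ and $\sum_k\Delta_k^2\ge\frac h2\int_0^{1/2}(1-t)\,dt$. Hence $y_K\gtrsim d^2h$.

On the other hand, $\mu_{1-\eta}(11)\le12d^2/m\le y_K/4$ for $C$ large. Therefore

$$\mathrm{KL}(\mu_{1-\eta}|\mathrm{Law}(\hat X_{1-\eta}))\ge\big(\sqrt{y_K}-\sqrt{\mu_{1-\eta}(11)}\big)^2\ge y_K/4\gtrsim d^2h.$$

**General $d$.** Let $d'$ be the largest even integer at most $\min\{d,\sqrt{c_*/h}\}$. Then $d'\ge2$ if $h\le c_*/4$. Use the construction on $d'$ coordinates, and let the others be free and independent of them. The rates on the first $d'$ coordinates are unchanged. Data processing gives a lower bound of order $d'^2h\gtrsim\min\{1,d^2h\}$. ∎

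### B.7 Proof of Theorem 4

Choose a prime field $\mathbb F$ with $8d\le|\mathbb F|\le16d$, and identify it with a subset of $\mathbb Z_m\setminus\{0\}$. For $0\le k<d$, let $\mathsf C_k\subset\mathbb F^d$ consist of the evaluations of polynomials of degree less than $k$ at $d$ fixed distinct points, with $\mathsf C_0$ the zero subspace. For $w\in\mathbb F^d$, let $\mu_1$ be uniform on $w+\mathsf C_k$ and let $\pi=\delta_0\otimes\mu_1$.

**The estimated rates.** For a state $x$, let $\mathsf A=\{i:x^i\in\mathbb F\}$. For $i\in\mathsf A$, put $\hat\rho_i(\cdot|x)=\delta_{x^i}$. For $i\notin\mathsf A$, let $\hat\rho_i(\cdot|x)$ be the law of $X_1^i$ given $X_1^{\mathsf A}=x^{\mathsf A}$ if this event has positive probability, and the uniform law on $\mathbb F$ otherwise. Set

$$\hat q_t^\sigma(x)=\sum_b\hat\rho_i(b|x)\,r_t^\sigma(x^i|b),\qquad\sigma\in\mathcal M_i.$$

The one-coordinate URW kernel is $e^{-t}\mathbf 1\{a=0\}+(1-e^{-t})/m$. So the time-$t$ marginal of a bridge from $0$ to $b\ne0$ is a mixture of $\delta_0$, $\delta_b$ and the uniform law on $\mathbb Z_m$, with weights that do not depend on $b$.

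In every coordinate, replace this uniform law by the uniform law on $\mathbb Z_m\setminus\mathbb F$. This changes the law of $(X_1,X_t)$ by at most $d|\mathbb F|/m$ in total variation, and it makes $\hat\rho_i$ the exact posterior. The true posterior $\rho_i$ therefore satisfies

$$\mathbb E\,H^2\big(\rho_i(\cdot|X_t),\hat\rho_i(\cdot|X_t)\big)\le2\,\mathbb E\|\rho_i(\cdot|X_t)-\hat\rho_i(\cdot|X_t)\|_{\rm TV}\le4d|\mathbb F|/m.$$

Both $q$ and $\hat q$ obey Lemma 1(a). By (4) and (13),

$$\mathcal L_{\rm e}\lesssim\frac{d^3}m\log\frac m\eta\,\sum_j\frac{t_{j+1}-t_j}{1-t_j}\le\frac{d^3}m\log^2\frac m\eta.$$

**The algorithm.** Call a reply *default* if it is the one obtained with $\hat\rho_i$ uniform on $\mathbb F$ for all $i\notin\mathsf A$. Default replies do not depend on $(k,w)$. Draw $k$ and $w$ uniformly and independently, and fix a query.

- If $|\mathsf A|<k$, the reply is default, because any $k$ coordinates of $X_1$ are jointly uniform.
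- If $|\mathsf A|>k$, the reply is default unless $x^{\mathsf A}$ extends to a word of $w+\mathsf C_k$. Given $k$, this has probability at most $1/|\mathbb F|$.
- The event $|\mathsf A|=k$ has probability at most $1/d$.

Run the algorithm on default replies. Its queries and output are then independent of $(k,w)$, and the output lies in $w+\mathsf C_k$ with probability at most $1/|\mathbb F|$. With the same internal randomness, the true run agrees with this one until a reply differs. Hence the true output lies in the support of $\mu_1$ with probability at most

$$\frac d4\Big(\frac1d+\frac1{|\mathbb F|}\Big)+\frac1{|\mathbb F|}<\frac12.$$

The same bound holds for some fixed $(k,w)$, which proves the theorem. ∎
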